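# How far is a cloud from a random set?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neumaier's clouds are in general not random sets, and their lower probabilities can fail to be 2-monotone. We ask how large the discrepancy can be. On a finite space, we show that the probability family of any cloud, if non-empty, lies between the family of a random set and a homothetic copy of that family of half the size. Both can be computed in polynomial time. With generalized p-boxes in place of random sets, the factor 2 becomes 3. Neither constant can be lowered uniformly in the size of the space, and the first cannot be lowered even by allowing all 2-monotone capacities. For arbitrary compatible pairs of possibility distributions on $n$ points, the worst-case factor for random sets is of order $\log n$.

**Keywords.** Clouds, random sets, generalized p-boxes, possibility distributions, inner and outer approximations.

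## 1 Introduction

A cloud [12] describes a family of probabilities by two membership functions $\delta\le\pi$. Destercke, Dubois and Chojnacki [3, 4] located clouds among the other practical representations of uncertainty. When $\delta$ and $\pi$ are comonotonic, the cloud is a generalized p-box, hence a random set. Otherwise its lower probability need not be 2-monotone, and exact calculation by sampling focal sets or by Choquet integration is lost. They therefore considered an outer approximation, due to Neumaier, and proposed an inner one. Either can misjudge the length of a probability interval by an unbounded factor (see example 1).

This leaves a quantitative question open. Can a cloud be far from *every* random set, or is the failure of 2-monotonicity bounded independently of the space?

Later work has studied the approximation of general lower probabilities. Montes, Miranda and Vicig [10, 11] obtain closest 2-monotone and $\infty$-monotone outer approximations by linear programming, and inner approximations are treated in [8]. Troffaes and Destercke [14] give the tightest outer p-box for a prescribed preorder. Miranda, Troffaes and Destercke [9] study when the minimum of two possibility measures is exact. Multiplicative approximation by coverage functions, which are unnormalized plausibility functions, has been studied for other classes of set functions [5]. To our knowledge, no factor independent of the size of the space has been given for clouds.

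We determine the best such factors for finite clouds with a non-empty family. Section 2 defines the factor by a two-sided inclusion of probability families. Section 3 shows that it equals 2 for random sets, and section 4 that it equals 3 for generalized p-boxes. Section 5 shows that no constant factor survives when the condition $\delta\le\pi$ is dropped. Three longer proofs are deferred to the appendix.

## 2 Preliminaries

Throughout, $X$ is a finite set with $n$ elements. A *family* is a non-empty closed convex set of probabilities on $X$. Lebesgue measure is written $|\cdot|$.

### 2.1 Random sets and generalized p-boxes

A random set is a probability assignment $m$ on the non-empty subsets of $X$. Its plausibility function is $Pl(S)=\sum_{E\cap S\ne\emptyset}m(E)$. Its family consists of the probabilities dominated by $Pl$. Equivalently, it consists of the mixtures $\sum_E m(E)P_E$ with $P_E(E)=1$.

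The lower probability of a family is 2-monotone when its upper probability $U$ satisfies
$$U(S\cup T)+U(S\cap T)\le U(S)+U(T)\qquad\forall S,T\subseteq X. \tag{1}$$
This holds for random sets and for probability intervals [1].

A generalized p-box is a family defined by lower and upper bounds on the probabilities of a nested sequence of events. It is always the family of a random set [3].

### 2.2 Clouds and pairs of possibility distributions

Given $\delta,\pi:X\to[0,1]$, put
$$L_b=\{x:\pi(x)\le b\},\qquad R_a=\{x:\delta(x)\ge a\},$$
and let $\mathcal P_{\delta,\pi}$ be the set of probabilities such that
$$P(L_b)\le b,\qquad P(R_a)\le 1-a\qquad\forall a,b\in[0,1]. \tag{2}$$
This is the intersection of the families of the possibility distributions $\pi$ and $1-\delta$ [3]. The pair is a *cloud* when $\delta\le\pi$. Each $x$ then carries the interval $[\delta(x),\pi(x)]$.

**We always assume that $\mathcal P_{\delta,\pi}$ is non-empty**, and write $\underline P,\overline P$ for its lower and upper probabilities. The set of *levels* $\Lambda=\delta(X)\cup\pi(X)$ then contains 0 and 1. It is enough to impose (2) for $a,b\in\Lambda$.

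If $R_a\cup L_b=X$, adding the two inequalities in (2) gives
$$\overline P(R_a\cap L_b)\le b-a. \tag{3}$$
In particular $a\le b$, and we call $[a,b]$ a *window*. The intervals $[0,b]$ and $[a,1]$ are windows, as is every subinterval of $[0,1]$ that contains a window. A *$\Lambda$-window* is a window whose ends are levels.

### 2.3 The factor of an approximation

We compare families by homothety, as is customary for convex bodies.

**Definition 1.** *Let $\lambda>1$. A family $\mathcal P'$ is a $\lambda$-approximation of a family $\mathcal P$ if there is a probability $Q$ such that*
$$\Big(1-\frac1\lambda\Big)Q+\frac1\lambda\,\mathcal P'\ \subseteq\ \mathcal P\ \subseteq\ \mathcal P'.$$

This definition has three immediate consequences.

- For every $f:X\to\mathbb R$, the interval of expectations of $f$ over $\mathcal P$ lies between an inner and an outer interval, the second $\lambda$ times as long as the first. The upper probability of any event under $\mathcal P'$ is at most $\lambda$ times its upper probability under $\mathcal P$.
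- If $\mathcal P'$ comes from a random set $m$, the inner family also comes from a random set. Its masses are $m/\lambda$, plus $(1-1/\lambda)Q$ on singletons.
- Both inclusions are preserved by any mapping from $X$ to another space, and random sets are mapped to random sets. The factor is thus preserved under marginalization and propagation through a function.

For pairs $(\delta,\pi)$, the probability $Q$ can be eliminated from the definition.

**Proposition 1.** *Let $\mathcal P'\supseteq\mathcal P_{\delta,\pi}$ be a family with upper probability $U$, where $\delta\le\pi$ is not required. Then $\mathcal P'$ is a $\lambda$-approximation of $\mathcal P_{\delta,\pi}$ if and only if*
$$U(L_b)+U(R_a)-1\le\lambda(b-a)\quad\text{for every $\Lambda$-window }[a,b]. \tag{4}$$

The proof, given in the appendix, constructs $Q$. It is an instance of Chateauneuf's compatibility condition [2], which is used in [4] to decide whether a cloud is empty.

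## 3 Clouds and random sets

### 3.1 Random sets generated by intervals

Attach a non-empty closed interval $J_x\subseteq[0,1]$ to each $x$. Draw $t$ uniformly in $[0,1]$, and form the set $\{x:t\in J_x\}$. The plausibility of an event $S$ is then
$$Pl(S)=\Big|\bigcup_{x\in S}J_x\Big|.$$
The inner approximation of [3] is the case $J_x=[\delta(x),\pi(x)]$. Other choices give outer approximations.

**Proposition 2.** *Suppose that $\overline P(S)\le|\bigcup_{x\in S}J_x|$ whenever this union is an interval. Then the $J_x$ define a random set with at most $2n-1$ focal sets, whose family contains $\mathcal P_{\delta,\pi}$.*

*Proof of proposition 2.* Split an arbitrary $S$ according to the connected components of $\bigcup_{x\in S}J_x$. Subadditivity of $\overline P$ gives $\overline P(S)\le Pl(S)$. Taking $S=X$ shows that the $J_x$ cover $[0,1]$, so the random set is never empty. Their ends cut $[0,1]$ into at most $2n-1$ pieces. $\square$

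### 3.2 Every cloud is within a factor two of a random set

**Proposition 3.** *Every finite cloud with a non-empty family has a 2-approximation by a random set with at most $2n-1$ focal sets. This random set and the probability $Q$ can be computed in polynomial time.*

The idea is to move the lower ends of the intervals by a map $A$ and their upper ends by a map $B$. Proposition 2 requires the differences $B(b)-A(a)$ to be large enough, and proposition 1 requires them to be small enough. Such systems of difference constraints are classically solved by shortest paths [13]. What has to be shown is that the factor 2 creates no cycle of negative cost.

---

**Algorithm 1:** cloud $\to$ random set

**Input:** A cloud $(\delta,\pi)$. Below, $a,b,c$ range over $\Lambda$.

**Output:** Intervals $J_x$ generating a 2-approximation.

1. For $a\le b$, let $\varphi(a,b)$ be the least length of a $\Lambda$-window containing $[a,b]$.
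2. Build a directed graph on $\Lambda$. For each $\Lambda$-window $[a,b]$ and each $c\ge a$, put an arc from $c$ to $b$ of cost $2(b-a)-\varphi(a,c)$.
3. Let $\rho(c)$ be the least cost of a path from 1 to $c$.
4. Set $B(b)=1+\min_{c\ge b}\rho(c)$ and $A(a)=\min_{b\ge a}\big(B(b)-\varphi(a,b)\big)$.
5. Return $J_x=[A(\delta(x)),B(\pi(x))]$.

---

*Proof of proposition 3.* Consider an arc of step 2. The interval $[a,\max(b,c)]$ is a window, so $\varphi(a,c)\le\max(b,c)-a$. The cost of the arc is therefore at least
$$2b-a-\max(b,c)=(b-c)+(\min(b,c)-a)\ge b-c.$$
Summing along paths, we see that no cycle has negative cost and that $\rho(c)\ge c-1$. Every $c$ can be reached from 1, using the window $[0,c]$, and $\rho(1)=0$.

It follows that $B$ is non-decreasing and $b\le B(b)\le1$. Since $\varphi(a,b)\le b$, we get $A\ge0$. Since $\varphi(a,b)$ is non-increasing in $a$, the map $A$ is non-decreasing. By its definition,
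$$B(b)-A(a)\ge\varphi(a,b)\qquad\text{for all levels }a\le b. \tag{5}$$

Next let $[a,b]$ be a $\Lambda$-window. Choose $c\ge b'\ge a$ such that $A(a)=1+\rho(c)-\varphi(a,b')$. Using the arc from $c$ to $b$ and the inequality $\varphi(a,c)\ge\varphi(a,b')$, we obtain
$$B(b)\le1+\rho(b)\le1+\rho(c)+2(b-a)-\varphi(a,c)\le A(a)+2(b-a). \tag{6}$$

Because $\delta\le\pi$, inequality (5) shows that each $J_x$ is a non-empty subinterval of $[0,1]$. Suppose that $\bigcup_{x\in S}J_x$ is an interval, with $S\neq\emptyset$. It equals $[A(a),B(b)]$, where $a=\min_S\delta\le b=\max_S\pi$. For every window $[a',b']\supseteq[a,b]$ we have $S\subseteq R_{a'}\cap L_{b'}$. Hence (3) and (5) give
$$\overline P(S)\le\varphi(a,b)\le B(b)-A(a),$$
and proposition 2 applies.

Finally, monotonicity of $A$ and $B$ gives $Pl(L_b)\le B(b)$ and $Pl(R_a)\le1-A(a)$ for all levels. Together with (6), this yields (4) with $\lambda=2$. The graph has at most $2n$ vertices and $O(n^3)$ arcs, and the construction of $Q$ in the appendix is also polynomial. $\square$

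**Example 1.** Let $X=\{z_1,p,z_2,y\}$, with the following cloud.

| | $z_1$ | $p$ | $z_2$ | $y$ |
|---|---|---|---|---|
| $\pi$ | 1/2 | 1/2 | 1 | 1 |
| $\delta$ | 0 | 1/2 | 1/2 | 0 |

The probability of $p$ ranges over $[0,1/2]$, whereas the inner approximation of [3] forces it to be 0.

Algorithm 1 gives $A(0)=0$, $A(1/2)=1/2$ and $B(1/2)=B(1)=1$. The outer random set is thus $m(\{z_1,y\})=m(X)=1/2$. With $Q$ concentrated on $y$, the inner one has masses $1/2$, $1/4$, $1/4$ on $\{y\}$, $\{z_1,y\}$, $X$. For the probability of $p$ they give $[0,1/2]$ and $[0,1/4]$.

The outer bounds of [3, 12], which intersect the bounds given separately by $\pi$ and $1-\delta$, have no finite factor either. The cloud with intervals $[0,1/3]$, $[1/3,2/3]$, $[2/3,1]$ contains only the uniform probability, yet these bounds give $[0,2/3]$ for its middle element.

**Remark 1.** The Choquet integrals of $f$ with respect to $\underline P$ and $\overline P$ delimit an interval that contains the exact expectation interval and is contained in the one given by the outer random set. So, for any finite cloud, Choquet integration at most doubles the length of an expectation interval.

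### 3.3 The factor two cannot be improved

Our lower bounds use the following clouds, which we call *ladders*. Take $N\ge2$ and positive lengths $\ell_1,\dots,\ell_N$ with sum 1. Put $t_0=0$ and $t_k=\ell_1+\dots+\ell_k$. The ladder has $3N-2$ elements:

- $z_k$, with interval $[t_{k-1},t_k]$, for $1\le k\le N$;
- $p_k$, with interval $[t_k,t_k]$, for $1\le k<N$;
- $y_k$, with interval $[t_{k-1},t_{k+1}]$, for $1\le k<N$.

Elements whose index is out of range are omitted from all lists below. Each $[t_{k-1},t_k]$ is a window. The probability $P_0$ with $P_0(z_k)=\ell_k$ belongs to the cloud. We modify it by two kinds of *moves*.

- A *single move* at $k$ transfers the mass $\ell_k$ from $z_k$ to one of $y_{k-1},y_k$. This increases none of the probabilities in (2).
- The *double move* at $k$ removes $\min(\ell_k,\ell_{k+1})$ from each of $z_k,z_{k+1}$ and adds it to each of $p_k,y_k$. This leaves the distributions of $\delta$ and $\pi$ unchanged.

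Moves are *independent* if no $z_k$ gives mass to two of them. Applying any set of independent moves to $P_0$ yields a member of the cloud.

**Proposition 4.** *Consider the ladder with all $\ell_k=1/N$, and let $\mathcal P'$ be a family whose upper probability $U$ satisfies (1).*

1. *If $\mathcal P'\supseteq\mathcal P_{\delta,\pi}$, some event $S$ with $\underline P(S)=0<\overline P(S)$ has $U(S)\ge(2-1/N)\,\overline P(S)$.*
2. *If $\mathcal P'\subseteq\mathcal P_{\delta,\pi}$, some event $S$ with $\underline P(S)=0<\overline P(S)$ has $U(S)\le\overline P(S)/(2-1/N)$.*

*Proof of proposition 4.* Let $S_k=R_{t_{k-1}}\cap L_{t_k}=\{p_{k-1},z_k,p_k\}$ and $T=\bigcup_kS_k$. The set $S_1\cup\dots\cup S_k$ meets $S_{k+1}$ in $\{p_k\}$, so repeated use of (1) gives
$$U(T)+\sum_{k<N}U(\{p_k\})\le\sum_{k\le N}U(S_k). \tag{7}$$
From (3), $P_0$ and the double moves, we get $\overline P(S_k)=\overline P(\{p_k\})=1/N$ and $\overline P(T)=1$. All these events have lower probability 0, since single moves can send all the mass to the $y_k$.

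With $\overline P$ in place of $U$, the left side of (7) is $2-1/N$ and the right side is 1. If $U\ge\overline P$, the right side of (7) is thus at least $2-1/N$, and one of the $S_k$ proves the first claim. If $U\le\overline P$, the left side is at most 1, and $T$ or one of the $\{p_k\}$ proves the second. $\square$

The constant 2 is therefore optimal even if one wants only an outer or only an inner approximation, tests it only on events, and allows any 2-monotone capacity.

## 4 Clouds and generalized p-boxes

One may prefer to replace a cloud by a comonotonic cloud, and so keep the same format. This can be done by an explicit formula. For $s\in[0,1]$, let
$$r(s)=\max_{x\in X}\ \min\big(s-\delta(x),\ \pi(x)-s\big).$$
This is the largest radius of an interval centred at $s$ that fits inside an interval of the cloud. We enlarge each interval about its midpoint $s_x=(\delta(x)+\pi(x))/2$ to that radius:
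$$\delta'(x)=s_x-r(s_x),\qquad\pi'(x)=s_x+r(s_x).$$

**Proposition 5.** *For every finite cloud with a non-empty family, $\mathcal P_{\delta',\pi'}$ is a generalized p-box and a 3-approximation of $\mathcal P_{\delta,\pi}$.*

*Proof of proposition 5.* The function $r$ is 1-Lipschitz and vanishes at 0 and 1. So $s\mapsto s-r(s)$ and $s\mapsto s+r(s)$ are non-decreasing maps of $[0,1]$ into itself. The events $\{\pi'\le b\}$ and $\{\delta'<a\}$ are therefore downsets for the preorder by midpoints, and they are nested. Since $r(s_x)\ge(\pi(x)-\delta(x))/2$, we have $\delta'\le\delta$ and $\pi'\ge\pi$. Thus $\mathcal P_{\delta',\pi'}$ is a generalized p-box containing $\mathcal P_{\delta,\pi}$. Let $U$ be its upper probability.

Let $[a,b]$ be a window of $(\delta,\pi)$. If $x\in L_b$, then $s_x\le b$ and $\pi'(x)\le b+r(b)$. Hence $U(L_b)\le b+r(b)$. In the same way, $U(R_a)\le1-a+r(a)$.

Every $x$ has $\delta(x)\ge a$ or $\pi(x)\le b$, which gives $r(a)\le b-a$ and $r(b)\le b-a$. So (4) holds with $\lambda=3$. $\square$

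The factor 3 arises much as in Vitali's covering lemma. One might hope to reduce it by ordering $X$ more cleverly than by midpoints. In the worst case this is impossible.

**Proposition 6.** *For each integer $M\ge1$, there is a cloud on $6M+13$ elements that has no $\lambda$-approximation with $\lambda<3-1/M$ by a generalized p-box, whatever the preorder of that p-box.*

The proof is in the appendix.

**Remark 2.** Proposition 6 concerns the two-sided notion of definition 1. Unlike proposition 4, it makes no claim about outer approximations tested only on events. Also, the inner family in proposition 5 comes from a random set, but need not be a generalized p-box.

## 5 A note on arbitrary pairs of possibility distributions

Clouds are the pairs of possibility distributions $\pi$ and $1-\delta$ that satisfy $\delta\le\pi$. Without this inequality, the factor is no longer bounded.

**Proposition 7.** *Let $\delta,\pi$ range over all pairs with $\mathcal P_{\delta,\pi}\ne\emptyset$, not necessarily clouds.*

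1. *On $n$ elements, $\mathcal P_{\delta,\pi}$ always has a $(25+8\log_2n)$-approximation by a random set.*
2. *For each $d\ge1$, there is a pair on $3\cdot2^d-2$ elements with the following property. If a family contains $\mathcal P_{\delta,\pi}$ and its upper probability $U$ satisfies (1), then $U(S)\ge\frac{d+1}2\,\overline P(S)>0$ for some event $S$.*

The proof is in the appendix.

Every image of a finite cloud under a mapping has a 2-approximation by a random set. For $d\ge4$, the family in the second claim has none. It is therefore not a marginal of any finite cloud, however many auxiliary states are allowed.

## 6 Conclusions

The table gives the worst-case factors, in the sense of definition 1, for non-empty families on finite spaces. For clouds, the entries are suprema over all sizes of the space.

| Model | Approximated by | Factor |
|---|---|---|
| Cloud | random set or 2-monotone capacity | 2 |
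| Cloud | generalized p-box | 3 |
| Pair of possibility distributions on $n$ points | random set or 2-monotone capacity | $\Theta(\log n)$ |

Non-comonotonic clouds thus leave the class of random sets but remain uniformly close to it. Two random sets, computed once, bracket every later expectation interval within a factor two in length.

Several questions remain. We have not treated continuous clouds, although the constants do not depend on $n$. We do not know whether 3 is still optimal for outer p-boxes when only upper probabilities of events are compared. Nor have we obtained any guarantee after conditioning.

## Appendix

***Proof of proposition 1.*** For levels $a,b$, put
$$g(b)=\frac{\lambda b-U(L_b)}{\lambda-1},\qquad h(a)=\frac{\lambda a-1+U(R_a)}{\lambda-1}.$$
By (2), the first inclusion of definition 1 holds exactly when
$$Q(L_b)\le g(b),\qquad Q(R_a)\le1-h(a)\qquad\forall a,b\in\Lambda. \tag{8}$$
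Condition (4) says that $h(a)\le g(b)$ for every $\Lambda$-window. It is necessary, because $Q(L_b)+Q(R_a)\ge1$ for a window.

Conversely, assume (4). We have $h(0)=0$ and $g(1)=1$, so the windows $[0,b]$ and $[a,1]$ give $g\ge0$ and $h\le1$. By definition, $g(0)\le0$ and $h(1)\ge1$.

For $t\in(0,1)$, let $b_t$ be the largest level with $g(b_t)<t$, and let $a_t$ be the smallest level with $h(a_t)>t$. Since $h(a_t)>g(b_t)$, we have $R_{a_t}\cup L_{b_t}\ne X$. Choose $x_t$ outside this union, as a function of $(a_t,b_t)$ only. Let $Q$ be the distribution of $x_t$ for uniform $t$.

If $x_t\in L_b$ for a level $b$, then $b>b_t$, so $t\le g(b)$. If $x_t\in R_a$ for a level $a$, then $a<a_t$, so $t\ge h(a)$. This proves (8). $\square$

***Proof of proposition 6.*** Take the ladder with $N=2M+5$ and $\ell_k$ proportional to $\min(k,M,N+1-k)$. Put $\ell_0=0$, and let $c=M+3$ be the central index. The lengths are non-decreasing up to index $c+3$, and $\ell_{c-3},\dots,\ell_{c+3}$ have a common value $\ell$. Moreover,
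$$\ell_{k-1}+\ell_{k+1}\ge(2-1/M)\,\ell_k\qquad(1\le k<c). \tag{9}$$

Suppose that a generalized p-box $\mathcal P'$, with upper probability $U$, is a $\lambda$-approximation with $\lambda<3-1/M$. Write $L^k=L_{t_k}$ and $R^k=R_{t_k}$. Note that $z_i$ belongs to $L^k\setminus R^k$ for $i\le k$ and to $R^k\setminus L^k$ for $i>k$, while $p_k$ belongs to both sets. Put
$$u_k=U(R^k)-(1-t_k),\qquad v_k=U(L^k)-t_k.$$
These are the largest increases of the probabilities of $R^k$ and $L^k$, relative to $P_0$, that $\mathcal P'$ allows. They are non-negative. Proposition 1 gives
$$u_{k-1}+v_k<(2-1/M)\,\ell_k\qquad(1\le k\le N). \tag{10}$$

*Step 0: building members of $\mathcal P'$.* Choose a linear order $\prec$ on $X$ for which the events defining $\mathcal P'$ are downsets. A *shift* transfers some mass from one element to another. A move *supports* a shift if, on every downset, the change caused by the shift lies between 0 and the change caused by the move.

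Suppose that several shifts are supported by respective independent moves, and that applying them to $P_0$ leaves all masses non-negative. Then the result belongs to $\mathcal P'$. To see this, fix a downset. Apply to $P_0$ only those moves that decrease its probability, or only those that increase it. This gives two members of the cloud, hence of $\mathcal P'$, whose values on the downset bracket that of the result.

Let $H_k$ be the smallest $\prec$-interval containing $y_{k-1},z_k,y_k$. We use two kinds of shifts.

- (a) A shift of $\ell_k$ from $z_k$ to any $x\in H_k$ is supported by a single move at $k$. Indeed, $x$ lies between $z_k$ and one of $y_{k-1},y_k$.
- (b) Let $\{z,z'\}=\{z_k,z_{k+1}\}$, and suppose that $z\prec y_k\prec z'\preceq x\prec p_k$. Then the double move at $k$ supports a shift of $\min(\ell_k,\ell_{k+1})$ from $x$ to $p_k$. Indeed, a downset containing $x$ but not $p_k$ contains $z,y_k,z'$, and loses exactly this amount under the move. The same holds with the order reversed.

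Whenever two shifts are combined below, they start from distinct elements $z_i$, each of which has enough mass.

Call an index $k$, with $1\le k<c$, *weak* if $u_k<\ell_k$. By (a), a weak index satisfies $H_k\cap R^k=\emptyset$. Call a weak index *remote* if also $H_{k+1}\cap L^k=\emptyset$.

*Step 1: if $k$ is remote, then $z_k,y_k,z_{k+1},p_k$ occur in this order or its reverse.* We have $z_{k+1}\notin H_k$ and $z_k\notin H_{k+1}$, and both intervals contain $y_k$. So $y_k$ lies between $z_k$ and $z_{k+1}$. The element $p_k$ is outside the interval $H_k\cup H_{k+1}$. If it were on the side of $z_k$, then (b) would allow a shift of $\ell_k$ from $z_k$ to $p_k$. This would give $u_k\ge\ell_k$, which proves the claim.

It follows that every weak index satisfies
$$v_k\ge\ell_k. \tag{11}$$
If $k$ is remote, use (b) to shift from $z_{k+1}$ to $p_k$. If not, use (a) to shift from $z_{k+1}$ into $L^k$.

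*Step 2: if $k$ is remote and $k+1$ is weak, then $z_{k+3}$ and $z_{k+4}$ lie between $z_{k+1}$ and $p_k$.* Suppose that $H_i$ meets $L^k$ for some $i\in\{k+2,k+3,k+4\}$. Shift $\ell_i$ from $z_i$ into $L^k$ by (a), and $\ell_k$ from $z_{k+1}$ to $p_k$ by (b). The supporting moves are independent, so $v_k\ge\ell_i+\ell_k\ge2\ell_k$, contrary to (10).

Thus the interval $H_{k+1}\cup\dots\cup H_{k+4}$ avoids $L^k$. It contains $z_{k+1}$, so by step 1 it lies strictly between $z_k$ and $p_k$. Now $z_{k+3}$ and $z_{k+4}$ belong to $R^{k+1}\subseteq R^k$. As $k$ and $k+1$ are weak, these two elements are outside $H_k\cup H_{k+1}$, which contains everything between $z_k$ and $z_{k+1}$. The claim follows.

*Step 3: every weak index is remote.* Let $k$ be the smallest weak index that is not remote. By (a), we may shift $\ell_{k+1}$ from $z_{k+1}$ into $L^k$.

If $k=1$ or $k-1$ is not weak, then $u_{k-1}\ge\ell_{k-1}$. Otherwise $k-1$ is remote. By step 2 and (b), the double move at $k-1$ then supports a shift of $\ell_{k-1}$ from $z_{k+2}$ to $p_{k-1}\in L^k$. This move is independent of a single move at $k+1$, so the two shifts can be combined.

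In both cases $u_{k-1}+v_k\ge\ell_{k-1}+\ell_{k+1}$, contrary to (9) and (10).

*Step 4: conclusion.* By (10), one of $u_{c-1},v_c$ is less than $\ell$. The reflection $z_k\leftrightarrow z_{N+1-k}$, $p_k\leftrightarrow p_{N-k}$, $y_k\leftrightarrow y_{N-k}$ preserves the family of the ladder, maps p-boxes to p-boxes, and exchanges these two numbers. We may therefore assume that $c-1$ is weak.

By (11) and (10), $c-2$ is then weak, and so in turn is $c-3$. By step 3, all three indices are remote. Put $k=c-3$. By step 2, the double move at $k$ supports a shift of $\ell$ from $z_{k+4}$ to $p_k$. By step 1, the double move at $k+2$ supports a shift of $\ell$ from $z_{k+3}$ to $p_{k+2}$. These moves are independent, and both shifts enter $L^{k+2}$ from outside. Hence $v_{k+2}\ge2\ell$, contrary to (10). $\square$

***Proof of proposition 7.*** *First claim.* Write $a^+$ for the level following $a$. We build a sequence of $\Lambda$-windows $W_j=[a_j,b_j]$, starting from $[0,0]$. From $[a,b]$, go to $[a^+,b]$ if this is a window, and otherwise to $[a,b^+]$. Since every $[a,1]$ is a window, the sequence reaches $[1,1]$, where it stops. It has $2|\Lambda|-1<4n$ terms.

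For $x\in X$, let $C(x)=\{j:a_j\le\delta(x),\ \pi(x)\le b_j\}$. This is a set of consecutive integers. It contains the last $j$ with $a_j=\delta(x)$. Indeed, either $W_j=[1,1]$, or $[\delta(x)^+,b_j]$ is a window, which forces $\pi(x)\le b_j$.

Define the *class* of $W_j$ as $\lfloor\log_2|W_j|\rfloor$, with class $-\infty$ for length zero. Number the windows of each class $1,2,\dots$ in their order of appearance. The *priority* of a window is the exponent of 2 in its number. There are at most $\eta=3+\log_2n$ priorities, and a run of consecutive numbers has a unique member of highest priority. This last device is familiar from conflict-free colouring [6, 7].

Among the indices in $C(x)$ of least class, let $j(x)$ be the one of highest priority. Put $J_x=W_{j(x)}$. If $\bigcup_{x\in S}J_x$ is an interval $[a,b]$, then it is a window and $S\subseteq R_a\cap L_b$. By (3), proposition 2 applies.

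Now fix a $\Lambda$-window $[a,b]$. Let $j$ be the last index with $b_j=b$. Then $a_j\ge a$, since otherwise $[a_j^+,b]$ would be the next window. So $W_j\subseteq[a,b]$.

Consider $x\in L_b$. If $j(x)\le j$, then $J_x\subseteq[0,b]$. If $j(x)>j$, then $j\in C(x)$, so the class of $J_x$ is at most that of $W_j$.

Suppose that $x,x'\in L_b$ satisfy $j<j(x)<j(x')$, with $J_x$ and $J_{x'}$ in the same class. Then $j(x)\in C(x')$, so $J_{x'}$ has strictly higher priority than $J_x$. Each class thus contributes at most $\eta$ distinct windows $J_x$ with $x\in L_b$ and $j(x)>j$. Windows of class $\kappa\in\mathbb Z$ are shorter than $2^{\kappa+1}$. Summing over the classes, these windows have total length at most $4\eta|W_j|$. Therefore
$$Pl(L_b)\le b+4\eta(b-a).$$

Let $j'$ be the first index with $a_{j'}=a$. Then $j'\le j$, so $W_{j'}\subseteq[a,b]$. For $x\in R_a$, either $j(x)\ge j'$ and $J_x\subseteq[a,1]$, or $j(x)<j'$ and $j'\in C(x)$. The same count gives
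$$Pl(R_a)\le1-a+4\eta(b-a).$$
So (4) holds with $\lambda=1+8\eta=25+8\log_2n$.

*Second claim.* Let $N=2^d$ and $t_k=k/N$. Halving $\{1,\dots,N\}$ repeatedly produces $2^e$ *blocks* at each depth $e=0,\dots,d$. For every block $V=\{i,\dots,j\}$, take an element $x_V$ with
$$\delta(x_V)=t_{j-1},\qquad\pi(x_V)=t_i.$$
The singleton blocks give the elements $z_k$ of the uniform ladder. Add its elements $y_1,\dots,y_{N-1}$, for a total of $3N-2$ elements. The probability $P_0$ still satisfies (2).

Each $[t_{k-1},t_k]$ is a window, and $R_{t_{k-1}}\cap L_{t_k}$ is the set $S_k=\{x_V:k\in V\}$. So $\overline P(S_k)=1/N$.

Replacing masses $1/N$ on $z_i,\dots,z_j$ by masses $1/N$ on $x_V,y_i,\dots,y_{j-1}$ leaves the distributions of $\delta$ and $\pi$ unchanged. Do this for all blocks of depth $e$. It shows that the set $T_e$ of all $x_V$ of depth at most $e$ has $\overline P(T_e)\ge2^e/N$.

Let $U\ge\overline P$ be an upper probability satisfying (1). Put
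$$\mu_V=U(\{x_W:W\supseteq V\})-U(\{x_W:W\supsetneq V\})\ge0,$$
and let $\bar\mu_e$ be the mean of $\mu_V$ over the blocks of depth $e$. Add the elements of $T_e$ one at a time, by increasing depth. By (1), adding $x_V$ increases $U$ by at most $\mu_V$. Hence
$$\frac{2^e}{N}\le U(T_e)\le\sum_{i=0}^e2^i\bar\mu_i.$$
Divide by $2^e$ and sum over $e=0,\dots,d$. Since $U(S_k)=\sum_{V\ni k}\mu_V$, this gives
$$\frac{d+1}N\le2\sum_{i=0}^d\bar\mu_i=\frac2N\sum_{k=1}^NU(S_k).$$
Some $k$ therefore has $U(S_k)\ge\frac{d+1}{2N}=\frac{d+1}2\,\overline P(S_k)$. $\square$
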